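# A Cube-Root Law for Quantized Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock & Williamson (2019) gave a condition under which boosting weights can be quantized on $O(1/\gamma)$ regular levels, where $\gamma$ is the edge. They also observed that adaptive quantization does better in practice. We determine, up to constant factors, how many levels the weights handed to the weak learner must have for a linear ensemble to reach zero training error. We use the standard (normalized) weak learning assumption, with weak hypotheses of VC dimension $d$.

For small $\gamma$ and $\log^2(1/\gamma)\le d\le1/\gamma$, the answer is $\Theta(d/\gamma^2)$ for regular quantization, $\Theta(\log(d)/\gamma)$ for the best codebook fixed in advance, and $\Theta((d/\gamma^2)^{1/3})$ for adaptive quantization. Adaptivity thus divides the number of index bits by three, up to an additive constant. The upper bounds keep AdaBoost's order of convergence. The lower bounds allow unlimited rounds, memory and randomness. In the same range, with $2^d$ real-valued hypotheses, any fixed decrease of the exponent $1/3$ forces a constant training error in the worst case.

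## 1. Introduction

A boosting algorithm communicates with its weak learner through one weight per example, so the precision of these weights is a basic cost of boosting. Nock & Williamson (2019) made this cost an object of study. Their Lemma 9 gives a sufficient size of $O(1/\gamma)$ for a regular grid of weights, under an unnormalized weak learning assumption. Their experiments compare regular, stochastic and adaptive quantization, and favour the last. They note that their condition is only sufficient, and suggest optimizing the weight encoding for boosting.

We carry out this optimization for the worst-case number of levels. Suppose the weak learner has normalized edge $\gamma$ and its hypotheses have VC dimension $d$, with $\gamma$ small and $\log^2(1/\gamma)\le d\le 1/\gamma$. For a linear ensemble to reach zero training error, the following numbers of levels are necessary and sufficient:

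(i) `regular` grid, with any rounding rule: $\Theta(d/\gamma^2)$;

(ii) best `fixed` codebook, with arbitrary rescaling: $\Theta(\log(d)/\gamma)$;

(iii) `adaptive` codebook, renewed at each round: $\Theta((d/\gamma^2)^{1/3})$.

Our main result is (iii). For example, when the weak learner picks among $\mathrm{poly}(1/\gamma)$ bounded features, $O(\gamma^{-2/3}\log^{1/3}(1/\gamma))$ levels suffice for every sample size. Hence $1/\gamma$ is not the limit of quantized boosting.

The cube root has a simple origin. Normalize the weights to sum to one. Fewer than $K$ of them exceed $1/K$, and each of those can have a level of its own. The others can be rounded on $K$ levels with total variance $O(K^{-3})$. A weak learner can amplify this noise only by a factor $O(\sqrt d)$, so it is enough that $\sqrt{d/K^3}\lesssim\gamma$.

The main work is to show that no method does better, including methods that do not round any underlying weight vector. We build samples on which *every* quantized query has a useless answer of edge $\gamma$.

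We also give two complements. With real-valued hypotheses, falling polynomially below the cube root can cost a constant fraction of the sample. For Boolean classes with $O(n^k)$ patterns on $n$ points, where $k\ge2$ is fixed and the class is known to the booster, the worst-case number of adaptive levels is $\Theta(\gamma^{-2k/(3k+1)})$.

In what follows, §2 reviews related work and §3 gives definitions. §4 presents the quantizer and its boosting guarantee, §5 the matching lower bounds, and §6 the complements. A last section discusses their scope. Proofs are in the Supplementary Material (SM) after the references.

## 2. Related work

The closest work is Nock & Williamson (2019), from which we take the question. Shi et al. (2022) analyse stochastic rounding of gradients for boosted trees. We know of no published lower bound on the number of levels that applies to all boosters.

Resampling (Freund, 1995) gives a baseline. By uniform convergence, $O(d/\gamma^2)$ draws preserve all edges, so the upper bound in (i) is essentially classical. Integer counts with this sum take $O(\sqrt d/\gamma)$ distinct values, which (iii) improves polynomially. The lower bound in (i) is related to support-size bounds for approximate game strategies (Klein & Young, 2015).

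Gradient compression has studied regular levels (Alistarh et al., 2017), geometric levels (Ramezani-Kebrya et al., 2021) and adaptive levels (Zhang et al., 2017; Faghri et al., 2020; Ben-Basat et al., 2024; White & Singal, 2026). We borrow unbiased rounding from this literature. Its objective is to approximate a given vector. A lower bound for that task does not constrain a booster, which may ask other queries.

Alon et al. (2021) connected boosting over VC classes with discrepancy theory, a direction continued by da Cunha et al. (2026). They study the number of rounds and expressivity. We use a theorem of Alon et al. in §6.

Three further ideas in our proofs are known. Positive vectors orthogonal to all hypotheses certify that boosting fails (see Telgarsky, 2012). Our block argument for Rademacher sums is in the style of Montgomery-Smith (1990). That a few random sign vectors correlate with every direction is familiar from random polytopes (Giannopoulos & Hartzoulaki, 2002).

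## 3. Definitions

▷ **Batch learning**: let $[n]\doteq\{1,\dots,n\}$. Logarithms are natural unless indicated. The sample is $\{(x_i,y_i),i\in[m]\}$ with $y_i\in\{-1,1\}$. Hypotheses $h\in\mathcal H$ take values in $[-1,1]$, and are *Boolean* if the values are $\pm1$. The *margin vector* of $h$ is $u_h\doteq(y_ih(x_i))_{i\in[m]}$.

▷ **Weak learners and boosters**: given any nonzero $w\in\mathbb R_{\ge0}^m$, a *$\gamma$-weak learner* $\mathrm{WL}$ returns $h\in\mathcal H$ with
$$\langle w,u_h\rangle\ge\gamma\|w\|_1.\tag{1}$$
The *best-edge learner* returns a maximizer of $\langle w,u_h\rangle$. A *booster* makes finitely many queries and outputs a linear combination $H$ of the answers, with arbitrary real coefficients. Example $i$ is an *error* if $y_iH(x_i)\le0$.

Nock & Williamson take $w\in[0,1]^m$ and assume $|\langle w,u_h\rangle|\ge\gamma m$ on each query. Up to negating $h$, this implies (1). It also forces the mean weight to be at least $\gamma$. Our lower bound for regular grids therefore does not contradict their Lemma 9. Our upper bounds use (1) only on the queries actually made.

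▷ **Quantization**: a *codebook* is a set $G$ of $K$ positive reals. A booster has *$K$ levels* if each query has its entries in $\{0\}\cup\lambda G$, where $\lambda>0$ may change between queries. We call such queries *admissible*. The booster is

- `regular` if $G=[K]$;
- `fixed` if $G$ is a function of $d,\gamma,m$ only;
- `adaptive` if $G$ may be chosen anew for each query.

Nothing else is restricted. An index into the levels takes $\lceil\log_2(K+1)\rceil$ bits.

**Example 1** *The algorithms RatBoostQ and RatBoostS of Nock & Williamson are regular, with deterministic and stochastic rounding respectively. RatBoostA, which fits its levels by $k$-means, is adaptive. A floating-point format is a fixed codebook.*

We write $K_{\rm reg}(d,\gamma)$, $K_{\rm fix}(d,\gamma)$ and $K_{\rm ada}(d,\gamma)$ for the least $K$ such that some booster of that type makes no error with probability at least $1/2$. This must hold for every sample, every Boolean class of VC dimension at most $d$, and every $\gamma$-weak learner.

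▷ **Capacity**: with $\sigma_i$ independent uniform signs and $D\ge1$, we use the following assumption.

(D) For all $a\in\mathbb R^m$, $\ \mathbb E\sup_{h\in\mathcal H}|\sum_i\sigma_ia_ih(x_i)|\le\sqrt D\,\|a\|_2$.

It holds with $D=2\log(2|\mathcal H|)$ for finite classes, by the sub-Gaussian maximal inequality. It holds with $D=O(d)$ for Boolean classes of VC dimension $d\ge1$, by chaining with the uniform entropy bound of Dudley (1978) for the measure $a_i^2/\|a\|_2^2$.

## 4. The square-root quantizer

To *round* a number to a grid is to replace it at random by one of its two neighbours in the grid, preserving its expectation. Coordinates are rounded independently. Let $\gamma\in(0,1]$ and $B\doteq\lceil64D/\gamma^2\rceil$.

**Definition 2** *For $\tau\in(0,1]$, the quantizer $\mathsf Q_\tau$ rounds each entry $p_i$ of a probability vector to*
$$\{j^2/(3B):j=0,1,\dots\}\ \text{ if }p_i\le\tau,\qquad\{\tau(1+\gamma/4)^j:j=0,1,\dots\}\ \text{ if }p_i>\tau.$$
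*The quantizer $\mathsf Q_{\rm reg}$ rounds every entry to the multiples of $1/B$.*

The first grid is regular in $\sqrt{p_i}$, the usual variance-stabilizing scale for counts.

**Lemma 3** *Assume (D), and let $w$ be the output of either quantizer on $p$. Then $\mathbb E\|w\|_1=1$ and $\mathbb E\sup_h|\langle w-p,u_h\rangle|\le\gamma/2$. For every $\tau'\in[\tau,1]$, the number of distinct nonzero values in $\mathsf Q_\tau(p)$ is at most*
$$\sqrt{3B\tau}+\frac5\gamma\log\frac{\tau'}\tau+\frac1{\tau'}+3.\tag{2}$$
*For $\tau'=1$, one codebook of this size serves all $p$.*

(proof in SM, Section A) We combine the quantizer with standard multiplicative weights (cf. Freund & Schapire, 1997).

> **Algorithm 1** RootBoost
>
> **Input** sample, edge $\gamma$, number of rounds $T$, quantizer $\mathsf Q$;
>
> Step 1: $W_i\leftarrow1$ for all $i\in[m]$;
>
> Step 2: **for** $t=1,\dots,T$
>
> - Step 2.1: $w\leftarrow\mathsf Q(W/\|W\|_1)$;
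> - Step 2.2: $h_t\leftarrow\mathrm{WL}(w)$, or $h_t\leftarrow0$ if $w=0$;
> - Step 2.3: $W_i\leftarrow W_i\,(1-\gamma y_ih_t(x_i)/4)$ for all $i$;
>
> **Return** $H=\sum_th_t$.

For rational parameters and hypothesis values, all quantities are rational. For Boolean hypotheses, $W_i$ is determined by the round number and the integer vote on example $i$. This vote can be stored or recomputed from the ensemble.

**Theorem 4** *Under (D) and (1), RootBoost makes at most $m\exp(-\gamma^2T/16)$ errors in expectation. It is*

*(i) regular with $O(D/\gamma^2)$ levels for $\mathsf Q_{\rm reg}$;*

*(ii) fixed with $O(\log(eD)/\gamma)$ levels for $\tau=1/D$;*

*(iii) adaptive with at most $3B^{1/3}+3=O((D/\gamma^2)^{1/3})$ levels for $\tau=B^{-1/3}$;*

*(iv) adaptive with $O(\log(eD\gamma)/\gamma)$ levels for $\tau=1/D$, if $D\ge1/\gamma$.*

(proof in SM, Section A) Thus $\lceil16\log(2m)/\gamma^2\rceil$ rounds give zero error with probability at least $1/2$. None of the level counts depends on $m$.

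## 5. Limits of quantized ensembles

We now show that all four counts are optimal.

**Theorem 5** *There are absolute constants $C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and integers $d\ge C\log(1/\gamma)$,*
$$K_{\rm reg}(d,\gamma)=\Theta\Big(\frac d{\gamma^2}\Big),\qquad K_{\rm ada}(d,\gamma)=\begin{cases}\Theta\big((d/\gamma^2)^{1/3}\big)&\text{if }d\le1/\gamma,\\ \Theta\big(\log(ed\gamma)/\gamma\big)&\text{if }d\ge1/\gamma.\end{cases}$$
*If also $d\ge\log^2(1/\gamma)$, then $K_{\rm fix}(d,\gamma)=\Theta(\log(d)/\gamma)$.*

*The same bounds hold if Boolean classes of VC dimension $d$ are replaced by classes of at most $2^d$ hypotheses with values in $[-1,1]$. In that case the lower bounds hold even for the best-edge learner.*

(proof in SM, Section D) In particular, for $C\log(1/\gamma)\le d\le1/\gamma$,
$$\log_2K_{\rm ada}=\tfrac13\log_2K_{\rm reg}\pm O(1).$$

**Traps** The lower bounds start from a system of linear equations that has a positive solution, but no approximate solution that is admissible. A *check* is a nonzero vector in $\{-1,0,1\}^N$. A *packing* is a set of checks with disjoint supports.

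**Definition 6** *An $(N,\delta)$-trap is a finite family $\mathcal P$ of packings such that:*

*(T1) all checks are orthogonal to a common vector $p$ with positive entries;*

*(T2) every admissible $w\in\mathbb R^N$ satisfies $\Delta(w)\doteq\max_{P\in\mathcal P}\sum_{g\in P}|\langle w,g\rangle|\ge\delta\|w\|_1$.*

Signed sums of checks will be the useless hypotheses. Using all sign choices would give too large a class. The next lemma trades the size of the class against the edge.

**Lemma 7** *Let $\mathcal P$ be an $(N,\delta)$-trap, let $s\in[N]$, and let $0<\gamma\le(\delta/7)\sqrt{s/N}$. There are a sample of size $2N$, a Boolean class with*
$$\log_2|\mathcal H|\le\log_2(N|\mathcal P|)+5s+O(1),$$
*and a $\gamma$-weak learner such that every linear combination of its answers to admissible queries makes an error. After one hypothesis is multiplied by $\gamma$, the same holds for the best-edge learner.*

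(proof in SM, Section B)

**Lemma 8** *For every number of levels $K\ge1$, the following traps exist:*

*(i) for regular quantization, a $(4K+1,\,1/6)$-trap with $4K$ packings;*

*(ii) for adaptive quantization, a $(4K,\,1/(16K))$-trap with $4K$ packings;*

*(iii) for each $L\in[K]$, an $(N,\,L/(480K))$-trap, where $N=O(2^LK)$ for adaptive quantization and $N=O(2^L\log(2K))$ for any given codebook $G$. In the latter case $N$ depends only on $K$ and $L$.*

(proof in SM, Section C) The trap in (ii) asks $2K$ weights to climb in equal steps. With $K$ levels the sequence must keep revisiting values, and each revisit violates the equations. Lemma 7 with $s\approx d$ turns this into an edge of order $K^{-1}\sqrt{d/K}$, which matches the quantizer of §4.

## 6. More on the cube root

Theorem 5 concerns zero training error. The exponent $1/3$ is not an artefact of one stubborn example.

**Theorem 9** *There are absolute constants $c,C>0$ with the following property. Fix $\eta\in(0,1/3)$, let $\gamma$ be small enough in terms of $\eta$, and let $C\log(1/\gamma)\le d\le1/\gamma$. There are a sample and a class of at most $2^d$ hypotheses with values in $[-1,1]$ whose best-edge learner is $\gamma$-weak. With this learner, every adaptive booster with at most $(d/\gamma^2)^{1/3-\eta}$ levels errs on at least a fraction $c\eta/\log(1/\eta)$ of the sample.*

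(proof in SM, Section E) Theorem 5 also lets $d$ grow as $\gamma$ shrinks. In fixed dimension, correlated rounding lowers the exponent of $1/\gamma$ below $2/3$. Say that a Boolean class has *growth $(A,k)$* if it realizes at most $An^k$ patterns on any $n\ge1$ points. Halfspaces of $\mathbb R^k$ are an example.

**Theorem 10** *Fix an integer $k\ge2$.*

*(i) For every class of growth $(A,k)$, an adaptive booster that knows the class achieves the error bound of Theorem 4 with $O_{A,k}(\gamma^{-2k/(3k+1)})$ levels.*

*(ii) There is $A=A(k)$ such that, for every small $\gamma$, some sample, class of growth $(A,k)$ and $\gamma$-weak learner require $\Omega_k(\gamma^{-2k/(3k+1)})$ adaptive levels for zero training error.*

(proof in SM, Section F) For instance, halfplanes can be boosted with $O(\gamma^{-4/7})$ levels. The class in (ii) is built from halfspaces, but is not itself a class of halfspaces of $\mathbb R^k$.

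## 7. Discussion and Conclusion

The three kinds of quantization are polynomially separated once $d$ is a small power of $1/\gamma$. This agrees with the empirical ranking of adaptive over regular quantization found by Nock & Williamson. Our results are worst-case statements, and we report no experiments.

Three restrictions should be kept in mind.

- The lower bounds are for linear ensembles. Decision tree boosting only needs a weak hypothesis for the class-balanced distribution at a leaf, which has two nonzero levels (Kearns & Mansour, 1996).
- The lower bounds concern the training error on particular samples, of size polynomial in $d/\gamma$. They do not prevent coarser weights from giving a small positive error on much larger samples.
- The upper bounds count the levels sent to the weak learner. RootBoost also keeps or recomputes $W$, whereas quantized RatBoost overwrites its weights with their quantized values. The lower bounds cover both designs.

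We leave open whether the cube root can be attained by a linear booster that keeps only the quantized index of each example and never re-evaluates old hypotheses.

---

# Supplementary Material

## A. Proofs of Lemma 3 and Theorem 4

**Lemma 3.** Rounding is unbiased, so $\mathbb E\|w\|_1=1$. Rounding $x\in[a,b]$ to $\{a,b\}$, with $a\ge0$, has variance
$$(x-a)(b-x)\le\min\{x(b-a),\ (b-a)^2/4\}.$$
For the regular grid this is at most $x/B$. The same holds in the first cell of the quadratic grid. In its cell $j\ge1$, the variance is at most
$$\frac{(2j+1)^2}{4(3B)^2}\le\frac94\cdot\frac{j^2}{(3B)^2}\le\frac xB.$$

Let $\xi$ be the restriction of $w-p$ to the coordinates rounded on these two grids. Its entries are independent and centred, and $\mathbb E\|\xi\|_2^2\le1/B$. Symmetrization and (D) give
$$\mathbb E\sup_h|\langle\xi,u_h\rangle|\le2\sqrt D\ \mathbb E\|\xi\|_2\le2\sqrt{D/B}\le\gamma/4.\tag{3}$$
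On the geometric grid $|w_i-p_i|\le\gamma p_i/4$, so the remaining coordinates contribute at most $\gamma/4$.

For (2), entries in $[0,\tau]$ use at most $\lceil\sqrt{3B\tau}\rceil$ nonzero values. Since $\log(1+\gamma/4)\ge\gamma/5$, entries in $(\tau,\tau']$ use at most $\lceil5\log(\tau'/\tau)/\gamma\rceil+1$ values. Neither set of available values depends on $p$. Fewer than $1/\tau'$ entries exceed $\tau'$, and none does if $\tau'=1$. ∎

**Theorem 4.** Condition on the past and put $p=W/\|W\|_1$. By (1),
$$\langle p,u_{h_t}\rangle\ge\gamma\|w\|_1-\sup_h|\langle w-p,u_h\rangle|,$$
which also holds if $w=0$. By Lemma 3 the right side has mean at least $\gamma/2$. Step 2.3 multiplies $\|W\|_1$ by $1-\gamma\langle p,u_{h_t}\rangle/4$. Hence $\mathbb E\|W\|_1\le me^{-\gamma^2T/8}$ at the end.

Since $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$, an error $i$ has $W_i\ge e^{-\gamma^2T/16}$. The bound on errors follows.

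Claim (i) is immediate. Claims (ii), (iii) and (iv) follow from (2) with $\tau'=1$, $\tau'=\tau$ and $\tau'=\gamma$ respectively. ∎

## B. Proof of Lemma 7

We use the $\varepsilon$-net theorem (Blumer et al., 1989) in the following form.

> **(N)** For any distribution on $\mathbb R^n$ and $\theta\in(0,1/2]$, some $O((n/\theta)\log(1/\theta))$ points of its support meet every affine halfspace of probability at least $\theta$.

**Doubling.** Take two copies of $[N]$ as distinct examples, with arbitrary labels. For $P\in\mathcal P$, let $P'$ contain $(g,0)$ and $(0,g)$ for each $g\in P$. Add $(e_i,-e_i)$ for each coordinate $i$ not covered by $P$, where $e_i$ is the $i$-th unit vector. The supports in $P'$ partition the $2N$ examples. So for every sign vector $\sigma$,
$$u^{P,\sigma}\doteq\sum_{g\in P'}\sigma_gg$$
lies in $\{-1,1\}^{2N}$. It is orthogonal to $(p,p)$ by (T1).

Let $w\neq0$ be admissible. Its heavier half is admissible too. By (T2), for some $P$ the vector $a\doteq(\langle w,g\rangle)_{g\in P'}$ satisfies
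$$\|a\|_1\ge\delta\|w\|_1/2.\tag{4}$$

**Random signs.** Split $P'$ into $s$ groups $J$, possibly empty, of size at most $\lceil2N/s\rceil\le3N/s$. For uniform $\sigma$, the sum $Z_J=\sum_{g\in J}\sigma_ga_g$ is symmetric, with $\mathbb EZ_J^2=\|a_J\|_2^2$ and $\mathbb EZ_J^4\le3\|a_J\|_2^4$. The Paley–Zygmund inequality gives
$$\Pr[Z_J\ge\|a_J\|_2/2]\ge3/32>1/16.$$
The groups are independent. So with probability at least $16^{-s}$,
$$\langle w,u^{P,\sigma}\rangle\ge\frac12\sum_J\|a_J\|_2\ge\frac12\sqrt{\frac s{3N}}\,\|a\|_1\ge\frac\delta{4\sqrt3}\sqrt{\frac sN}\,\|w\|_1>\gamma\|w\|_1.$$

For each $P$, apply (N) to the law of $u^{P,\sigma}$ with $\theta=16^{-s}$. The union $U$ of the resulting sets has $O(|\mathcal P|N32^s)$ elements. Every admissible $w\ne0$ has some $u\in U$ with $\langle w,u\rangle>\gamma\|w\|_1$.

**The learner.** Let $\mathcal H$ contain the hypotheses with margin vectors in $U$, and the hypothesis $h^*(x_i)=y_i$. The learner returns one of the former if any satisfies (1), and $h^*$ otherwise. It is $\gamma$-weak, and never returns $h^*$ on an admissible query. The margin vector of the ensemble is therefore orthogonal to the positive vector $(p,p)$, so it has a nonpositive entry.

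Finally, $\gamma h^*$ has normalized edge exactly $\gamma$ on every query. With it in place of $h^*$, the best-edge learner is $\gamma$-weak. It never returns $\gamma h^*$ on an admissible query, because some $u\in U$ is strictly better. ∎

## C. Proof of Lemma 8

In (i) and (ii) we name the entries of $w$ and write checks as linear forms in them.

**(i) A star.** Let $n=4K$ and $w=(a,b_1,\dots,b_n)$. One packing is the single check $a-\sum_jb_j$. Decompose the complete graph on $[n]$ into $n-1$ perfect matchings. Each matching gives a packing of checks $b_i-b_j$. Then (T1) holds with $p=(n,1,\dots,1)$.

By scaling, assume that $w$ has entries in $\{0,\dots,K\}$, and put $S=\sum_jb_j$. If $|a-S|\ge(a+S)/3$, we are done. Otherwise $a<2S$ and $S<2a\le n/2$. Since the $b_j$ are integers, at least $n/2$ of them vanish. Hence $\sum_{i<j}|b_i-b_j|\ge nS/2$, and some matching contributes at least $S/2\ge(a+S)/6$.

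**(ii) A ladder.** Let $n=2K$ and $w=(a_1,\dots,a_n,b_1,\dots,b_n)$, and put $a_0\doteq0$. The checks are
$$a_i-a_{i-1}-b_{i+r},\qquad i,r\in[n],$$
with the index of $b$ taken modulo $n$. Fixing $r$ and the parity of $i$ gives a packing, so there are $2n$ packings. Condition (T1) holds with $a_i=i$ and $b_j=1$.

Let $w$ have at most $K$ distinct nonzero values. Let $\bar b$ be the mean of the $b_j$, and put
$$E\doteq\sum_{i=1}^n|a_i-a_{i-1}-\bar b|.$$
Averaging over $r$ and using convexity gives $\Delta(w)\ge E/2$.

We now erase the loops of the sequence $a_0,\dots,a_n$. Start with $i_0=0$. Given $i_t$, let $j_t$ be the last index with $a_{j_t}=a_{i_t}$. Stop if $j_t=n$, and otherwise set $i_{t+1}=j_t+1$. The values $a_{i_t}$ are distinct, so there are at most $K+1$ intervals $[i_t,j_t]$. They partition $\{0,\dots,n\}$, so $\sum_t(j_t-i_t)\ge n-K$.

By telescoping,
$$\sum_{i=i_t+1}^{j_t}(a_i-a_{i-1}-\bar b)=-(j_t-i_t)\bar b.$$
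Thus $E\ge(n-K)\bar b=n\bar b/2$. Telescoping from $a_0$ gives $a_i\le n\bar b+E\le3E$. Therefore
$$\|w\|_1\le3nE+2E\le8KE,\tag{5}$$
and $\Delta(w)\ge\|w\|_1/(16K)$.

**(iii) Many scales.** We first build an integer vector $p$ far from all admissible vectors, and then find the checks.

*Marked values.* Let $n=\lceil4K/L\rceil\le5K/L$. For $0\le j<L$ put
$$Z_j=\{2^jt:\ t\in\mathbb N,\ n\le t<2n\}.$$
To $z\in Z_j$ attach the open interval $I_z$ with centre $z$ and radius $2^j/4$. These $nL\le5K$ intervals are disjoint and avoid $0$.

A scaled codebook *marks* the set $M=\{z:I_z\cap\lambda G\ne\emptyset\}$, which has at most $K$ elements. In the adaptive case there are at most $F\doteq2^{5K}$ possible sets $M$. For a given $G$, the set $M$ changes at no more than $10K^2$ values of $\lambda$, so there are at most $F\doteq20K^2+1$ possible sets. Let $r=\lfloor16\log F\rfloor+1$, which is at least $20$.

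*The vector $p$.* For each $j$ create $r2^{L-1-j}$ coordinates $i$. Give each of them $\omega_i=2^j$ and an independent uniform value $p_i\in Z_j$. Then
$$S\doteq\sum_i\omega_i=rL2^{L-1},\qquad\sum_i\omega_i^2\le2r4^{L-1}.$$
For a given $M$, the sum $Y_M=\sum_i\omega_i\mathbf 1[p_i\in M]$ has mean $r2^{L-1}|M|/n\le S/4$. Hoeffding's inequality gives
$$\Pr[Y_M\ge S/2]\le e^{-rL^2/16}<1/F.$$
Fix an outcome with $Y_M<S/2$ for all possible $M$.

Append five *digit sets* of coordinates. Each carries the $p$-values $1,2,4,\dots,2^k$, where $2^k\le n2^L<2^{k+1}$. Put $R=2^{k+1}-1$. Every entry of $p$ is at most $R$, and
$$\|p\|_1\le2nS+10n2^L\le3nS.$$
The number of coordinates is $N=r(2^L-1)+5(k+1)$, which has the claimed order.

*Distance to admissible vectors.* Let $w$ be admissible and let $M$ be marked by its scaled codebook. At a non-digit coordinate with $p_i\notin M$, we have $|w_i-p_i|\ge\omega_i/4$. Hence
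$$\|w-p\|_1\ge S/8\ge\|p\|_1/(24n).$$
It follows that, for all $\mu\ge0$,
$$\|w-\mu p\|_1\ge\|w\|_1/(48n).\tag{6}$$
Indeed, if $\mu\|p\|_1\le\|w\|_1/2$, use the triangle inequality. Otherwise apply the previous bound to $w/\mu$.

*The checks.* Let $\mathcal P$ consist of all singletons $\{g\}$ with $g$ a check orthogonal to $p$. Given an admissible $w\ne0$, sort the coordinates by increasing $w_i/p_i$. Let $i_0$ be the first at which the cumulative $p$-mass reaches $\|p\|_1/2$. Put $x=w-(w_{i_0}/p_{i_0})p$.

Let $g$ be $-1$ before $i_0$, $0$ at $i_0$, and $+1$ after. Then
$$x_{i_0}=0,\qquad\langle x,g\rangle=\|x\|_1,\qquad|\langle p,g\rangle|\le p_{i_0}.$$
At least four digit sets avoid $i_0$, so one of them, $J$, has $\|x_J\|_1\le\|x\|_1/4$. We modify $g$ in three steps.

1. Set $g$ to zero on $J$. Now $v\doteq\langle p,g\rangle$ is an integer with $|v|\le R+p_{i_0}$.
2. If $|v|>R$, set $g_{i_0}=-\operatorname{sign}(v)$. Now $|\langle p,g\rangle|\le R$.
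3. Cancel this remainder by writing its binary expansion on $J$, with the opposite sign.

The resulting $g\in\{-1,0,1\}^N$ is orthogonal to $p$. By (6),
$$\langle w,g\rangle=\langle x,g\rangle\ge\|x\|_1-2\|x_J\|_1\ge\frac{\|w\|_1}{96n}\ge\frac{L\|w\|_1}{480K}.\qquad∎$$

## D. Proof of Theorem 5

The upper bounds are Theorem 4 with $D=O(d)$. For the lower bounds we apply Lemma 7 and verify that $\log_2|\mathcal H|\le d$, which also bounds the VC dimension. Let $c$ be a small absolute constant. Then take $C$ large and $\gamma_0$ small.

**Regular.** Use Lemma 8(i) with $K=\lfloor cd/\gamma^2\rfloor$ and $s=\min\{\lfloor d/10\rfloor,N\}$. The available edge is $\Omega(\min\{1,\sqrt{d/K}\})$, which is at least $\gamma$. Moreover,
$$\log_2|\mathcal H|\le d/2+O(\log(d/\gamma))\le d.$$

**Adaptive, $d\le1/\gamma$.** Use Lemma 8(ii) with $K=\lfloor c(d/\gamma^2)^{1/3}\rfloor\le c/\gamma$ and the same rule for $s$. The available edge is $\Omega(\min\{1/K,\sqrt{d/K^3}\})$, which is at least $\gamma$. The size bound is as above.

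In the two remaining cases we use Lemma 8(iii) with $s=N$ and $K=\lfloor L/(3360\gamma)\rfloor\ge L$. The available edge is $L/(3360K)\ge\gamma$. Since $|\mathcal P|\le3^N$, we have $\log_2|\mathcal H|=O(N)$.

**Fixed.** Take $L=\lfloor\frac13\log_2d\rfloor$. The sample size $2N$ does not depend on $G$, so we can use the booster's codebook for that size. As $d\ge\log^2(1/\gamma)$, we have $\log(2K)=O(\sqrt d)$. Hence $\log_2|\mathcal H|=O(d^{5/6})\le d$.

**Adaptive, $d\ge1/\gamma$.** Take $L=\lfloor\frac12\log_2(d\gamma)\rfloor$. Then $N=O(d\log(d\gamma)/\sqrt{d\gamma})$. So $\log_2|\mathcal H|\le d$ once $d\gamma$ exceeds an absolute constant. Below that constant, the case $d=\lfloor1/\gamma\rfloor$ and monotonicity in $d$ give $\Omega(1/\gamma)$.

The claim about the best-edge learner follows from the last sentence of Lemma 7. ∎

## E. Proof of Theorem 9

Set
$$K=\lfloor(d/\gamma^2)^{1/3-\eta}\rfloor,\qquad\ell=\lceil3/\eta\rceil+3,\qquad N=\ell K,\qquad\delta=(4000K)^{-\ell/(\ell-3)}.$$
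Then $K\to\infty$ as $\gamma\to0$, and $\delta\ge(4000K)^{-1-\eta}$.

Let $A$ be an $N\times(K+1)$ matrix with independent entries. Its first column $p$ is uniform on $[1,2]^N$, and its other entries are standard Gaussian. Let $V=\ker A^\top$. The following two events have probability tending to one as $K\to\infty$.

(a) For all $x$, $\|Ax\|_1\le5N\|x\|_2$. This follows from $\|p\|_2\le2\sqrt N$ and the standard bound $3\sqrt N$ on the operator norm of the Gaussian part.

(b) Every $f$ orthogonal to the $K$ Gaussian columns satisfies $\|f\|_2\le C_1\sqrt{\log(e\ell)/K}\,\|f\|_1$, with $C_1$ absolute. This is the theorem of Garnaev & Gluskin (1984) on random subspaces of codimension $K$.

**Every vector of $V$ has many errors.** The zero vector errs everywhere. Let $f\in V$ be nonzero, with $\nu$ negative entries and negative part $f^-$. Orthogonality to $p$ gives
$$\|f\|_1\le3\|f^-\|_1\le3\sqrt\nu\,\|f\|_2.$$
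By (b), $\nu/N\ge1/(9C_1^2\ell\log(e\ell))=\Omega(\eta/\log(1/\eta))$.

**Admissible vectors are far from $V^\perp$.** Assigning a level to each coordinate shows that the admissible vectors lie in a union of at most $(K+1)^N$ subspaces of dimension at most $K$. In each subspace take a $\delta N$-net, for $\|\cdot\|_1$, of the ball of radius $6N$. Take also a Euclidean $\delta$-net of the unit sphere of $\mathbb R^{K+1}$. By the volume bound, these nets can have at most $(13/\delta)^K$ and $(13/\delta)^{K+1}$ points respectively.

Suppose that (a) holds and $\|Ax-w\|_1\le\delta N$ for a unit $x$ and an admissible $w$. Then $\|w\|_1\le6N$, so some net points satisfy $\|Ax'-w'\|_1\le7\delta N$.

Fix such a pair $x',w'$. The entries of $Ax'$ are independent. Each has density at most $2$, because its uniform part or its Gaussian part has a coefficient of magnitude at least $1/\sqrt2$. An $\ell_1$ ball of radius $7\delta N$ has volume $(14\delta N)^N/N!\le(14e\delta)^N$. The probability that any pair is this close is therefore at most
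$$(K+1)^N(13/\delta)^{2K+1}(28e\delta)^N\le\big(2000K\delta^{1-3/\ell}\big)^N=2^{-N}.$$

Fix $A$ that satisfies (a) and (b) and avoids this event. By homogeneity, all $x$ and all admissible $w$ satisfy
$$\|Ax-w\|_1\ge\delta N\|x\|_2\ge\delta\|Ax\|_1/5.$$
If $\|Ax\|_1\le\|w\|_1/2$ we use the triangle inequality instead. In both cases $\|Ax-w\|_1\ge\delta\|w\|_1/10$. By $\ell_1$–$\ell_\infty$ duality, there is $u^*\in V\cap[-1,1]^N$ with
$$\langle w,u^*\rangle\ge\delta\|w\|_1/10.$$

**A small class inside $V$.** Let $s=\min\{\lfloor d/10\rfloor,N\}$ and $R=\sqrt{2\log(4N)}$. Let $Z$ be a standard Gaussian vector in $V$. Its coordinates have variance at most one, so $\Pr[\|Z\|_\infty\le R]\ge1/2$. By symmetry, the set
$$X=\{z\in V:\|z\|_\infty\le R,\ \langle w,z\rangle\ge0\}$$
has probability at least $1/4$.

Put $a=\sqrt{s/N}\,u^*$, so that $\|a\|_2^2\le s$ and $\|a\|_\infty\le1$. A change of measure and Cauchy–Schwarz give
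$$\tfrac14\le\mathbb E\big[\mathbf 1_{X+a}(Z)\,e^{\langle a,Z\rangle-\|a\|_2^2/2}\big]\le\Pr[Z\in X+a]^{1/2}e^{s/2}.$$

Define $u=Z/(R+1)$ if $\|Z\|_\infty\le R+1$, and $u=0$ otherwise. Its law does not depend on $w$. With probability at least $e^{-s}/16$,
$$\langle w,u\rangle\ge\gamma'\|w\|_1,\qquad\gamma'\doteq\frac{\delta\sqrt{s/N}}{10(R+1)}.$$
By (N), some set $U\subset V\cap[-1,1]^N$ of size $O(Nse^s)$ contains such a vector for every admissible $w$. For $C$ large, $|U|+1\le2^d$.

For large $K$,
$$\gamma'\ge\min\{K^{-1-2\eta},\ \sqrt d\,K^{-3/2-2\eta}\}>\gamma.$$
The last inequality uses $d/\gamma^2\le\gamma^{-3}$, together with
$$(\tfrac13-\eta)(1+2\eta)<\tfrac13,\qquad(\tfrac13-\eta)(\tfrac32+2\eta)<\tfrac12.$$

Take $N$ distinct examples, and the hypotheses whose margin vectors are in $U\cup\{\gamma\mathbf 1\}$. The best-edge learner is $\gamma$-weak and answers every admissible query from $U$. So the margin vector of every ensemble lies in $V$. ∎

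## F. Proof of Theorem 10

Constants here may depend on $A$ and $k$.

**(i)** Let $\alpha=\frac12-\frac1{2k}$. Let $U$ consist of the margin vectors of the class and the all-ones vector. We use two published results.

- A set system with $O(n^k)$ traces on any $n$ points, $k>1$, has discrepancy $O(n^\alpha)$ on any $n$ points (Matoušek, 1995).
- If all column submatrices of a matrix $M$ have discrepancy at most $\beta$, then each $x\in[0,1]^n$ has a $z\in\{0,1\}^n$ with $\|M(x-z)\|_\infty\le\beta$ (Lovász et al., 1986).

Together they show that any $n'$ weights can be moved to neighbouring points of a grid of step $\theta$ while changing every $\langle\cdot,u\rangle$, $u\in U$, by $O(\theta n'^{\alpha})$.

Given a probability vector $p$ and an integer $n\ge2$, put $J=\lceil3\log_2n\rceil$. We build $w$ in three parts.

*Large entries.* Keep the fewer than $n$ entries above $1/n$.

*Middle entries.* For $0\le j<J$, at most $2^{j+1}n$ entries lie in $(2^{-j-1}/n,\,2^{-j}/n]$. Divide this interval into $\lceil n2^{-j/4}\rceil$ equal cells and move the entries to cell endpoints as above. The step is at most $2^{-3j/4}/n^2$. Since $\alpha<1/2$, the error is $O(2^{-j/4}n^{\alpha-2})$.

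*Small entries.* Round the rest independently to $\{0,2^{-J}/n\}$. The total variance is at most $n^{-4}$, and $U$ has bounded VC dimension. As in (3), some outcome has error $O(n^{-2})$.

In total, $w$ has $O(n)$ levels and $\sup_{u\in U}|\langle w-p,u\rangle|=O(n^{\alpha-2})$. Some $n=O(\gamma^{-2k/(3k+1)})$ makes this at most $\gamma/4$. The all-ones vector then gives $\|w\|_1\ge3/4$. So the answer $h$ to $w$ satisfies
$$\langle p,u_h\rangle\ge3\gamma/4-\gamma/4=\gamma/2,$$
and the proof of Theorem 4 applies.

**(ii)** We first modify the ladder of Lemma 8(ii) so that it has $O(1)$ packings. Keep the checks $a_i-a_{i-1}-b_i$, which form two packings. Add the checks $b_i-b_j$ for the edges of a graph on $[n]$ with bounded degree and constant edge expansion (see Hoory et al., 2006). These split into $O(1)$ matchings.

Integrating the expansion inequality over the level sets of $b$ gives
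$$\sum_i|b_i-\bar b|\le2\sum_i|b_i-\operatorname{median}(b)|=O\Big(\sum_{\text{edges }ij}|b_i-b_j|\Big).$$
Hence $E=O(\Delta(w))$ by the triangle inequality. By (5), this is an $(N,\Omega(1/K))$-trap with $N=4K$.

Alon et al. (2021) show that halfspaces of $\mathbb R^k$ have $\theta$-VC dimension $\Theta_k(\theta^{-2k/(k+1)})$. The lower bound means that, for every $n'$, there are $n'$ points with the following property. For every $a\in\mathbb R^{n'}$, the sign pattern $\sigma$ of some halfspace on these points satisfies
$$\langle a,\sigma\rangle\ge c_k\,n'^{-(k+1)/(2k)}\|a\|_1.$$

Double the trap as in Section B, and identify the checks of each $P'$ with distinct points of such a set, with $n'=2N$. Let $U$ contain all vectors $u^{P,\sigma}$ with $\sigma$ a halfspace pattern. By (4), every admissible query has an answer in $U$ with normalized edge $\Omega(K^{-1-(k+1)/(2k)})$. This is at least $\gamma$ for some $K=\Omega(\gamma^{-2k/(3k+1)})$.

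On any $t$ examples, $u^{P,\sigma}$ is determined by $P$ and by the values of $\sigma$ on at most $t$ points. So $U$ realizes $O(t^k)$ patterns, with a constant depending only on $k$. Adding $h^*$ and defining the learner as in Section B completes the proof. ∎
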